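# ADAPTIVE POSTERIOR RATES FOR LOCATION-SCALE MIXTURES BY THE TRAPEZOIDAL RULE

Claude

*Autonomous unpublished manuscript*

We give a short proof of the theorem of Kruijer, Rousseau and van der Vaart that finite mixtures of the kernel $C_p\exp\{-|x|^p\}$ yield posteriors adapting to the Hölder smoothness of the log-density. The approximating mixture is explicit: its locations are equally spaced, and each weight is a fixed linear combination of a few values of the density. A single pointwise estimate replaces the construction, repair and discretization of a continuous mixing density. No moment or monotonicity condition is needed, and the logarithmic factor is smaller than the one the original argument yields. The theorem is proved for even $p$, with a slip in the original logarithmic exponent corrected. Counterexamples show that the original statement is false if either amendment is omitted.

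*AMS 2000 subject classifications:* Primary 62G07, 62G20.

*Keywords and phrases:* Bayesian density estimation, adaptation, convergence rates, mixtures, Poisson summation.

## 1. Introduction.

Convolving a density with a nonnegative kernel of bandwidth $\sigma$ produces an error of order $\sigma^2$ at best. Accordingly, the rates of Ghosal and van der Vaart [6] for normal mixtures concern twice differentiable densities. Rousseau [13] found, for beta mixtures, that higher smoothness can be exploited by mixing over a function other than the true density. Kruijer, Rousseau and van der Vaart [9] used this idea to obtain adaptive rates for the mixtures

$$m(x;k,\mu,w,\sigma)=\sum_{j=1}^k w_j\psi_\sigma(x-\mu_j),\qquad \psi_\sigma(x)=\frac1\sigma\psi\Big(\frac x\sigma\Big),\qquad \psi(x)=C_pe^{-|x|^p}. \tag{1}$$

Their proof builds a signed mixing function by iterated convolution. This function is then made positive, normalized, truncated, and discretized by matching moments, with an error estimate at each stage. The simplest proof known to us is that of Shen, Tokdar and Ghosal [15] for the normal kernel; see also [7, Section 9.4]. It replaces the iteration by a differential operator due to de Jonge and van Zanten [2]. It keeps the later stages, and adds a passage from the Hellinger distance to the Kullback-Leibler divergence.

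We write down the finite mixture at once. Its weights are positive without modification. Its value at a point is a trapezoidal sum, and after a Taylor expansion of the density only polynomials times $\psi$ remain to be summed. For these the trapezoidal rule is exponentially accurate.

The tools are classical. Reproduction of polynomials is the principle of quasi-interpolation [1, 10], and the trapezoidal error bound is surveyed in [17]. Lattice sums with *signed* weights are used in [2]. Closest to our construction are Hangelbroek and Ron [8] and, in Bayesian regression, Naulet and Rousseau [11], who analyse signed Gaussian lattice sums by Poisson summation. What we add is that a local formula for the weights gives a probability mixture with small relative error, as density estimation requires. From [9] we keep the idea of bounding the relative error up to a negligible additive term, and of treating separately the set where the density is tiny. Covering the bandwidths on a logarithmic scale follows [9, 15].

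**Notation.** We write $\Delta_k$ for the probability vectors in $\mathbb R^k$, and $\hat F(\xi)=\int F(u)e^{i\xi u}du$. The Hellinger distance $d_H(f,g)=\|\sqrt f-\sqrt g\|_2$ satisfies $d_H^2\le\|f-g\|_1\le 2d_H$. Covering numbers are denoted by $N(\epsilon,\mathcal F,d)$, and

$$KL(f_0,\epsilon)=\Big\{m:\int f_0\log\frac{f_0}m\le\epsilon^2,\ \int f_0\Big(\log\frac{f_0}m\Big)^2\le\epsilon^2\Big\}.$$

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $f_0$, $\beta$, $p$ and the prior, but not on $x$, $\sigma$, $k$ or $n$. The posterior converges at rate $\epsilon_n$ if $\Pi(d(f_0,m)>M\epsilon_n\mid X_1,\dots,X_n)\to0$ in probability for some constant $M$.

**Conditions on $f_0$.** The data $X_1,\dots,X_n$ are independent with a positive density $f_0$. Fix $\beta>0$, and let $q$ be the integer with $q<\beta\le q+1$.

(C1) *Smoothness.* The function $l_0=\log f_0$ has derivatives $l_1,\dots,l_q$. For some polynomial $L$ and some $\gamma>0$, its Taylor polynomials $T_x(y)=\sum_{j=0}^q l_j(x)(y-x)^j/j!$ satisfy

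$$|\log f_0(y)-T_x(y)|\le L(x)|y-x|^\beta,\qquad |y-x|\le\gamma. \tag{2}$$

(C2) *Tails.* $f_0\lesssim\psi$.

These are Conditions 1 and 4 of [9]; by continuity, a tail bound for large $|x|$ extends to all $x$. Conditions 2 and 3 of [9], on moments and monotonicity, are not assumed.

**Prior.** The assumptions are those of [9]. The bandwidth is inverse gamma with shape $\alpha$ and scale $\lambda$, independently of the other parameters. Given the number $K$ of components, $\mu$ and $w$ are independent. There are constants $d_1,\dots,d_4>0$, $b\ge0$ and $r$ such that

$$\Pi(K\ge k)\lesssim e^{-d_1k(\log k)^r}, \tag{3}$$

$$\Pi\big(\max_j|\mu_j|>y\big)\lesssim e^{-y^{d_2}}, \tag{4}$$

$$\Pi\big(K=k,\ \|\mu-\mu^0\|_1\le\epsilon\big)\gtrsim e^{-d_3k|\log\epsilon|}, \tag{5}$$

$$\Pi\big(\|w-w^0\|_1\le\epsilon\mid K=k\big)\gtrsim e^{-d_4k(\log k)^b|\log\epsilon|}, \tag{6}$$

for all $k\ge2$, $y>0$, $0<\epsilon<1/k$, $w^0\in\Delta_k$ and $\mu^0\in\mathbb R^k$ with $\max_j|\mu^0_j|\le|\log\epsilon|^{1/p}$.

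**THEOREM 1.** *Let $p$ be a positive even integer and $\beta>0$. Under (C1), (C2) and (3)–(6), the posterior converges to $f_0$ in the Hellinger and $L_1$ metrics at the rate $n^{-\beta/(1+2\beta)}(\log n)^t$ for every*

$$t\ge t_0=\frac{2+b}{2+\beta^{-1}}+\max\Big(0,\frac{1-r}2\Big). \tag{7}$$

Theorem 1 of the manuscript [9] is printed without a restriction on $p$, and for

$$t>t_*=\frac{2+b+p^{-1}}{2+p^{-1}}+\max\Big(0,\frac{1-r}2\Big). \tag{8}$$

We do not prove that literal statement, because it is false in two respects.

*The kernel.* If $p$ is not an even integer, the printed statement fails for every $\beta>1+p$ (Proposition 1). The discretization lemma on which [9] relies for all $\beta$ is also false for such $p$ (Remark 1).

*The exponent.* In Section 3 of [9], $\sigma_n^{-1}=\tilde\epsilon_n^{-1/\beta}$ is evaluated with the factor $(\log n)^{-t_1/p}$ in place of $(\log n)^{-t_1/\beta}$. Correcting this turns the denominator in (8) into $2+\beta^{-1}$, and $t_0$ is strictly smaller than the corrected bound for all values of the parameters. Moreover,

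$$t_*-t_0=\frac{2p+1-b(\beta-p)}{(2p+1)(2\beta+1)}. \tag{9}$$

So Theorem 1 gives even the printed exponent whenever $b(\beta-p)\le2p+1$. This includes every $\beta$ when $b=0$, as for Dirichlet weights. For $\beta>p$ and large $b$, the printed exponent is false (Proposition 2).

We leave the printed statement undecided for non-even $p$ with $\beta\le1+p$, and for the values of $b$ between these two ranges. The argument of [9] does not establish those cases either. All our comparisons refer to the submitted manuscript. As far as we recall, the revised journal version takes $p$ even and has the denominator $2+\beta^{-1}$, so we claim no priority for the amended statement.

Sections 2 and 3 contain the whole proof of Theorem 1. The only results they quote are the general posterior rate theorem and Poisson's formula, both stated in Appendix A. Section 4 and Appendix B serve only to justify the two amendments.

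## 2. Approximation by lattice mixtures.

In this section $f=f_0$ satisfies (C1) and (C2), and $\sigma$ is sufficiently small. Only Lemma 2 needs $p$ to be even. We begin by exponentiating (2).

**LEMMA 1.** *There are a function $Q(x)=C(1+|x|)^D\ge1$ and polynomials $P_x$ of degree at most $q$, with $P_x(0)=1$ and coefficients bounded uniformly in $x$, such that*

$$f\big(x+z/Q(x)\big)=f(x)\{P_x(z)+O(|z|^\beta)\},\qquad |z|\le1. \tag{10}$$

*For each fixed $\rho>0$ it follows that*

$$f\big(x+z/Q(x)\big)=f(x)\{P_x(z)+O(|z|^\beta)\}+O(|z|^\rho),\qquad z\in\mathbb R. \tag{11}$$

PROOF. We first check that the $l_j$ grow at most polynomially. If $|x-x'|\le\gamma$, then (2) gives $|T_x-T_{x'}|\le\gamma^\beta(L(x)+L(x'))$ on an interval of length $\gamma$ containing $x$. By Lagrange interpolation, the coefficients of $T_x-T_{x'}$ are bounded by a polynomial in $|x|$. Telescoping from $0$ to $x$ gives such a bound for the coefficients of $T_x$, and hence for $l_j(x)=T_x^{(j)}(x)$.

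We can therefore choose $Q\ge\max(1,1/\gamma)$ with $L\le Q^\beta$ and $|l_j|\le Q^j$ for $1\le j\le q$. For $|z|\le1$, (2) becomes

$$f(x+z/Q(x))=f(x)\exp\{B_x(z)+O(|z|^\beta)\},$$

where $B_x$ is a polynomial of degree at most $q$ with $B_x(0)=0$ and coefficients in $[-1,1]$. Let $P_x$ be the Taylor polynomial of order $q$ of $e^{B_x}$ at zero. Since $q+1\ge\beta$, this gives (10). For $|z|>1$, (11) holds because $f$ is bounded and $|P_x(z)|\lesssim|z|^\beta$. □

Next we choose the coefficients that define the weights. On polynomials of degree at most $q$, the map $P\mapsto\int P(u+\cdot)\psi(u)du$ preserves leading terms, so it is injective. Thus $P$ is determined linearly by the values of its image at $0,\dots,q$. In particular, there are constants $c_0,\dots,c_q$ with

$$\sum_{\nu=0}^q c_\nu\int P(u+\nu)\psi(u)\,du=P(0)\qquad\text{whenever }\deg P\le q. \tag{12}$$

The choice $P=1$ shows that $\sum_\nu c_\nu=1$.

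We shall replace these integrals by sums over a lattice $s+\eta\mathbb Z$ with $0<\eta\le1$. A unit interval contains at most $2/\eta$ lattice points. Hence, for fixed $\rho\ge0$ and uniformly in $s$ and $\eta$,

$$\eta\sum_{u\in s+\eta\mathbb Z}(1+|u|)^\rho\psi(u)\lesssim1. \tag{13}$$

**LEMMA 2.** *If $p$ is even, there is a constant $A$ such that the mesh $\eta=A^{-1}|\log\sigma|^{1/p-1}$ satisfies*

$$\sup_s\Big|\eta\sum_{u\in s+\eta\mathbb Z}u^j\psi(u)-\int u^j\psi(u)\,du\Big|\lesssim\sigma^\beta,\qquad j=0,\dots,q. \tag{14}$$

PROOF. The function $F(u)=C_pu^je^{-u^p}$ is entire. The binomial theorem and Young's inequality give $\operatorname{Re}(u\pm iy)^p\ge u^p/2-Cy^p$. Moving the line of integration to $\mathbb R\pm iy$, we obtain $|\hat F(\xi)|\lesssim e^{C'y^p-|\xi|y}$ for all $y\ge1$, with $C'=C+1$. Take $y=|\log\sigma|^{1/p}$, so that $y/\eta=A|\log\sigma|$. By Poisson's formula (23), the left side of (14) is at most

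$$\sum_{l\ne0}|\hat F(2\pi l/\eta)|\lesssim\sum_{l\ge1}\sigma^{2\pi Al-C'}.$$

This is $O(\sigma^\beta)$ if $2\pi A=C'+\beta$. □

Now put

$$H=4(\beta+p+1),\qquad a=(3H|\log\sigma|)^{1/p},\qquad \epsilon=\sigma^{3H/\min(p,1)}.$$

**LEMMA 3.** *Let $\eta=\eta(\sigma)\in(0,1]$ satisfy (14). Let $\mu^0$ list the $k\asymp a/(\eta\sigma)$ points of $\eta\sigma\mathbb Z\cap[-a,a]$. There is $w^0\in\Delta_k$ such that every mixture $m=m(\cdot\,;k,\mu,w,\sigma')$ with*

$$\|\mu-\mu^0\|_1\le\epsilon,\qquad\|w-w^0\|_1\le\epsilon,\qquad\sigma\le\sigma'\le\sigma+\epsilon \tag{15}$$

*belongs to $KL(f,C_0\sigma^\beta)$, where $C_0$ does not depend on $\sigma$.*

PROOF. Let $J=[-2a,2a]$ and $\delta=\delta(x)=\sigma Q(x)$. Then $\sigma\le\delta\le\sqrt\sigma$ on $J$. By (C2), $\int f\delta^\beta\lesssim\sigma^\beta$ and $\int f\delta^{2\beta}\lesssim\sigma^{2\beta}$.

*The mixture.* Define

$$g(y)=\sum_{\nu=0}^qc_\nu f(y+\nu\sigma),\qquad m^*(x)=\eta\sigma\sum_{y\in\eta\sigma\mathbb Z,\ |y|\le a}g(y)\psi_\sigma(x-y). \tag{16}$$

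By (10), $f(y+\nu\sigma)/f(y)\to1$ uniformly on $J$ as $\sigma\to0$. Since $\sum c_\nu=1$, it follows that $g>0$ on $J$. Thus $m^*=Wm^0$, where $W=\int m^*$, $m^0=m(\cdot\,;k,\mu^0,w^0,\sigma)$, and $w^0_j$ is proportional to $g(\mu^0_j)$.

*The pointwise estimate.* Fix $x\in J$ and substitute $y=x+\sigma u$, so that $u$ runs through $\Lambda=-x/\sigma+\eta\mathbb Z$. For $|y|>a$ we have $|g(y)|\lesssim\psi(a-1)\lesssim\sigma^{2H}$. By (13), dropping the restriction $|y|\le a$ therefore changes $m^*(x)$ by $O(\sigma^{2H})$. Apply (11) with $z=(u+\nu)\delta$ and $\rho=4H$, and sum the remainders using (13):

$$\begin{aligned}
m^*(x)&=\eta\sum_{u\in\Lambda}\psi(u)\sum_\nu c_\nu f\big(x+(u+\nu)\sigma\big)+O(\sigma^{2H})\\
&=f(x)\Big\{\eta\sum_{u\in\Lambda}\psi(u)\sum_\nu c_\nu P_x\big((u+\nu)\delta\big)+O(\delta^\beta)\Big\}+O(\sigma^{2H}).
\end{aligned}$$

The last sum over $\nu$ is a polynomial in $u$ of degree at most $q$ with bounded coefficients. By (14), the lattice sum is within $O(\sigma^\beta)$ of the corresponding integral. By (12), that integral is $P_x(0)=1$. Hence

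$$m^*(x)=f(x)\{1+O(\delta(x)^\beta)\}+O(\sigma^{2H}),\qquad x\in J. \tag{17}$$

*Normalization and perturbation.* A mixture satisfying (15) has locations in $[-a-1,a+1]$ and bandwidth at most $2\sigma$. It therefore has mass $O(\sigma^{2H})$ outside $J$, and by (C2) so does $f$. Integrating (17) over $J$ now gives $W=1+O(\sigma^\beta)$, so (17) holds for $m^0$.

The kernel is bounded and Hölder of order $\min(p,1)$, and $|\partial_\sigma\psi_\sigma|\lesssim\sigma^{-2}$. Thus (15) implies

$$\|m-m^0\|_\infty\lesssim\sigma^{-2}\epsilon^{\min(p,1)}\le\sigma^{2H},$$

and (17) holds for $m$ as well.

*The divergences.* Let $R=\log(f/m)$ and $E=\{f\ge\sigma^H\}$, which is contained in $J$ by (C2). We must bound $\int fR^2$ and $\int fR=\int(fR-f+m)$.

On $E$, (17) gives $m/f=1+O(\delta^\beta)$, which tends to one uniformly. So there

$$fR-f+m=f(e^{-R}-1+R)\lesssim fR^2\lesssim f\delta^{2\beta},$$

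and $E$ contributes $O(\sigma^{2\beta})$ to both integrals.

On $E^c$ we use $fR-f+m\le fR^2+m$. By (17), $m\lesssim\sigma^H$ on $J\setminus E$, so $\int_{E^c}m\lesssim a\sigma^H\lesssim\sigma^{2\beta}$. For all $x$ we have $\psi((|x|+a+1)/\sigma)\le m(x)\le C_p/\sigma$, and therefore $(\log m(x))^2\lesssim\sigma^{-2p-1}(1+|x|)^{2p}$. Also $f\{1+(\log f)^2\}\lesssim f^{3/4}\le\sigma^{H/2}f^{1/4}$ on $E^c$. Consequently

$$\int_{E^c}fR^2\lesssim\sigma^{H/2-2p-1}\int f(x)^{1/4}(1+|x|)^{2p}dx\lesssim\sigma^{2\beta}.\qquad□$$

## 3. The proof of Theorem 1.

Let $\mathcal F_{n,k}$ consist of the mixtures (1) with at most $k$ components, $\max_j|\mu_j|\le n^{1/d_2}$ and $1/n\le\sigma\le e^n$.

**LEMMA 4.** *There is $c>0$ such that, for large $n$ and $k\le n$,*

$$\log N(1/n,\mathcal F_{n,k},\|\cdot\|_1)\lesssim k\log n,\qquad\Pi(\mathcal F_{n,k}^c)\le\Pi(K>k)+O(e^{-cn}).$$

PROOF. By adding zero weights we may take exactly $k$ components. For $\sigma\ge1/n$,

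$$\|\psi_\sigma'\|_1\le n\|\psi'\|_1,\qquad\|\sigma\partial_\sigma\psi_\sigma\|_1=\int|\psi(u)+u\psi'(u)|\,du.$$

Hence the map $(w,n\mu,\log\sigma)\mapsto m$ is Lipschitz from $l_1$ to $L_1$, with a constant depending only on $p$. Each of these $2k+1$ coordinates ranges over an interval of length polynomial in $n$. Cubes of side $n^{-3}$ thus divide $\mathcal F_{n,k}$ into $n^{O(k)}$ sets of diameter $O(kn^{-3})\le1/n$.

The second bound follows from (4) and the gamma estimates $\Pi(\sigma<1/n)\lesssim e^{-\lambda n/2}$ and $\Pi(\sigma>e^n)\lesssim e^{-\alpha n}$. □

PROOF OF THEOREM 1. We check conditions (20)–(22) of Theorem 2 in Appendix A.

In Lemma 3 we have $a\le|\log\epsilon|^{1/p}$. If $\eta\ge\sigma^\beta$, then also $1/\sigma\le k<1/\epsilon$. The interval $[\sigma,\sigma+\epsilon]$ has prior probability $\gtrsim\epsilon e^{-\lambda/\sigma}$. Multiplying this by (5) and (6) bounds the probability of (15) from below, and gives

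$$-\log\Pi\big(KL(f_0,C_0\sigma^\beta)\big)\lesssim k|\log\sigma|^{1+b}. \tag{18}$$

With the mesh of Lemma 2, $k\asymp\sigma^{-1}|\log\sigma|$. Take

$$\sigma_n=\big(n^{-1}(\log n)^{2+b}\big)^{1/(1+2\beta)},\qquad\tilde\epsilon_n=C_0\sigma_n^\beta.$$

The right side of (18) is then of order $\sigma_n^{-1}(\log n)^{2+b}=n\sigma_n^{2\beta}$. This proves (20).

Let $r'=\min(r,1)$, $k_n=\lceil Bn\tilde\epsilon_n^2(\log n)^{-r'}\rceil$ and $\mathcal F_n=\mathcal F_{n,k_n}$. For every constant $B>0$ we have $\log k_n\sim(\log n)/(1+2\beta)$. So (3) gives $\Pi(K>k_n)\lesssim e^{-c'Bn\tilde\epsilon_n^2}$ for large $n$, with $c'>0$ independent of $B$. By Lemma 4, (21) holds when $B$ is large enough.

Finally, let $\bar\epsilon_n=\tilde\epsilon_n(\log n)^{(1-r')/2}$. Since $\bar\epsilon_n^2\ge1/n$ and $d_H^2\le\|\cdot\|_1$, Lemma 4 gives

$$\log N(\bar\epsilon_n,\mathcal F_n,d_H)\lesssim k_n\log n\lesssim n\bar\epsilon_n^2,$$

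which is (22). The posterior therefore converges in $d_H$, and hence in $L_1$, at the rate $\bar\epsilon_n\asymp n^{-\beta/(1+2\beta)}(\log n)^{t_0}$. □

## 4. Examples of slower rates.

Both examples use the same observation. Suppose the posterior converges at rate $\epsilon_n$ and gives mass tending to one to nonrandom sets $\mathcal F_n$. Then $\mathcal F_n$ must meet the ball of radius $M\epsilon_n$ around $f_0$ for all large $n$.

For a concrete prior, let $K-1$ be Poisson, the locations independent with density $\psi$, and $w$ uniform on $\Delta_K$. This satisfies the conditions of [9], and hence (3)–(6), with $r=1$ and $b=0$. Indeed, (3) follows from Stirling's formula and (4) from a union bound. For (5), require each location to be within $\epsilon/k$ of its target. For (6), the ball contains $(1-\epsilon/2)w^0+(\epsilon/2)\Delta_k$, which has probability $(\epsilon/2)^{k-1}$.

### 4.1. Kernels that are not smooth.

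Let $p>0$ not be an even integer. The singularity of $\psi$ at zero gives, for each integer $j\ge0$ and $|\xi|\to\infty$,

$$|\widehat{u^j\psi}(\xi)|\lesssim|\xi|^{-1-p},\qquad|\hat\psi(\xi)|\asymp|\xi|^{-1-p}. \tag{19}$$

The asymptotics of $\hat\psi$ go back to Pólya [12], and Appendix B derives (19). Upper bounds for finite approximation with such kernels are studied in [3, 14]. We need a lower bound.

**LEMMA 5.** *Let $f$ be a bounded density whose Fourier transform decreases faster than every power, and let $s>1+p$. For large $k$, every mixture (1) with at most $k$ components satisfies $d_H(f,m)\gtrsim k^{-s}$.*

PROOF. Since $m\le C_p/\sigma$, the distance is bounded away from zero once $\sigma$ exceeds a suitable constant $\sigma_0$. So let $\sigma\le\sigma_0$. Then

$$\|m-f\|_2\le\|\sqrt m+\sqrt f\|_\infty\,d_H(f,m)\lesssim\sigma^{-1/2}d_H(f,m).$$

Write $\hat m(\xi)=\hat\psi(\sigma\xi)V(\xi)$, where $V(\xi)=\sum_jw_je^{i\mu_j\xi}$. We use the standard Fejér kernel bound for exponential sums: the triangular function has a nonnegative Fourier transform, so

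$$\int_{-T}^T|V|^2\ge\int_{-T}^T\Big(1-\frac{|\xi|}T\Big)|V(\xi)|^2d\xi\ge T\sum_jw_j^2\ge\frac Tk.$$

Define $\theta>0$ by $(1+\theta)(1+p)=s$. Put $U=k^\theta/\sigma$, $T=3kU$ and $S=\{U\le|\xi|\le T\}$. As $|V|\le1$, we get $\int_S|V|^2\ge U\ge1/\sigma$. By (19), $|\hat\psi(\sigma\xi)|\gtrsim k^{-s}$ on $S$. Thus $\|\hat m\|_{L_2(S)}\gtrsim\sigma^{-1/2}k^{-s}$.

On the other hand, $\|\hat f\|_{L_2(S)}=o(k^{-s})$ because $U\ge k^\theta/\sigma_0$. Plancherel's identity gives $\|m-f\|_2\gtrsim\sigma^{-1/2}k^{-s}$, and the first display completes the proof. □

**REMARK 1.** Take $f=F*\psi$, where $F$ has a smooth compactly supported density. Lemma 14 of [9] would approximate $f$ with $L_1$ error $O(\epsilon|\log\epsilon|^{1/p})$ using $O(|\log\epsilon|)$ components. Lemma 5 rules this out unless $p$ is even.

The density $f_0\propto\exp(-x^{2\lceil p\rceil})$ satisfies all four conditions of [9] for every $\beta>0$.

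**PROPOSITION 1.** *Let $p$ not be an even integer. For this $f_0$ and any prior as in Section 1, the posterior does not converge in $d_H$ at the rate $n^{-\kappa}$ for any $\kappa>(1+p)/(3+2p)$. In particular, it does not converge at the rate $n^{-\beta/(1+2\beta)}(\log n)^t$ for any $\beta>1+p$ and any $t$.*

PROOF. By (19) and (23), the mesh $\eta=\sigma^{\beta/(1+p)}$ satisfies (14). So (18) holds with $k\asymp a\sigma^{-1-\beta/(1+p)}$. Given $0<s_0<1+p$, choose $\beta$ so large that $1/\beta+1/(1+p)<1/s_0$. Then (18) gives $-\log\Pi(KL(f_0,\varepsilon))\lesssim\varepsilon^{-1/s_0}$ for small $\varepsilon$. Hence (20) holds with $n\tilde\epsilon_n^2=n^{1/(1+2s_0)}$.

Let $\zeta>1/(1+2s_0)$. By (3), the mixtures with at most $n^\zeta$ components form a set $\mathcal F_n$ satisfying (21), so its posterior mass tends to one. By Lemma 5, its distance from $f_0$ is $\gtrsim n^{-s\zeta}$ for each $s>1+p$. The product $s\zeta$ can be made arbitrarily close to $(1+p)/(3+2p)$. □

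### 4.2. Priors that penalize the weights.

The next result shows that the coefficient of $b$ in (7) cannot be reduced. By (9), it contradicts the printed bound (8) when $\beta>p$ and $b$ is large.

**PROPOSITION 2.** *Let $p$ be even, $\beta>0$, $b\ge0$, $r=1$ and $t<t_0-3\beta$. There are a prior and a density satisfying all conditions of [9] for which the posterior does not converge, in $L_1$ or in $d_H$, at the rate $\epsilon_n=n^{-\beta/(1+2\beta)}(\log n)^t$.*

PROOF. Modify the concrete prior above. Given $K=k$, let $w$ be uniform with probability $\pi_k=\exp\{-k(\log k)^{1+b}\}$, and equal to $(1,0,\dots,0)$ otherwise. Condition (6) holds because $\log k\le|\log\epsilon|$.

With $\sigma_n$ as in Section 3, put $k_n=\lceil\sigma_n^{-1}(\log n)^2\rceil$ and $\mathcal F_n=\mathcal F_{n,k_n}$. Components of weight zero can be discarded, so $\Pi(\mathcal F_n^c)\le\pi_{k_n}+O(e^{-cn})$. Here $-\log\pi_{k_n}\asymp n\sigma_n^{2\beta}\log n$. Thus (20) and (21) hold for every $f_0$ satisfying (C1) and (C2), and the posterior mass of $\mathcal F_n$ tends to one.

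Let $\mathcal G$ be the set of densities $\psi+\phi$, where $\phi$ vanishes outside $[0,1]$, has integral zero, and has $\beta$-Hölder norm on $\mathbb R$ at most $\psi(1)/2$. This set is convex and compact in $L_1$, and its members satisfy Conditions 1–4 of [9].

We have $\log N(\varepsilon,\mathcal G,\|\cdot\|_1)\gtrsim\varepsilon^{-1/\beta}$ for small $\varepsilon$. To see this, attach signs to $l$ disjoint smooth bumps of integral zero, width $1/l$ and height a small multiple of $l^{-\beta}$. For $l\ge8$, the Varshamov–Gilbert bound [18, Lemma 2.9] provides at least $2^{l/8}$ sign vectors that differ pairwise in at least $l/8$ places. The resulting densities are separated by a multiple of $l^{-\beta}$.

Suppose the posterior converged in $L_1$ at the rate $\epsilon_n$ for every $f_0\in\mathcal G$. Then the closed sets

$$\mathcal G_j=\Big\{f\in\mathcal G:\inf_{m\in\mathcal F_n}\|f-m\|_1\le j\epsilon_n\text{ for all }n\ge j\Big\},\qquad j\ge2,$$

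would cover $\mathcal G$. By Baire's theorem, one of them has an interior point $f_1$ relative to $\mathcal G$. It then contains $(1-\theta)f_1+\theta\mathcal G$ for some $\theta>0$. Comparing covering numbers and using Lemma 4, we find

$$\epsilon_n^{-1/\beta}\lesssim\log N(1/n,\mathcal F_n,\|\cdot\|_1)\lesssim\sigma_n^{-1}(\log n)^3.$$

This forces $t\ge t_0-3\beta$, a contradiction. Failure in $L_1$ implies failure in $d_H$. □

## 5. Conclusion.

Adaptation rests on two properties of the kernel. Convolution with it is invertible on polynomials, and its moments are computed almost exactly on a lattice only logarithmically finer than the bandwidth. The first property holds for every $p$, while the second requires $p$ to be even.

The tails of $f_0$ determine only where the lattice is cut off. If $f_0(x)\lesssim e^{-c|x|^\tau}$ for some $c,\tau>0$, the proof of Lemma 3 applies with $a=(3H|\log\sigma|/c)^{1/\tau}$. For even $p$ it then gives $k\asymp\sigma^{-1}|\log\sigma|^{1+1/\tau-1/p}$ components. We do not know the optimal power of $\log n$ in Theorem 1.

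## APPENDIX A

The following general result is Theorem 2.1 of [5], a variant of Theorem 2.1 of [4]. Its first assertion is a step in the proof in [4], based on Lemma 8.1 there. It involves no property of mixtures.

**THEOREM 2.** *Let $\Pi$ be a prior on densities, and let the data be independent with density $f_0$. Let $\tilde\epsilon_n\to0$ with $n\tilde\epsilon_n^2\to\infty$. Suppose that, for some $c>0$ and measurable sets $\mathcal F_n$,*

$$\Pi(KL(f_0,\tilde\epsilon_n))\gtrsim e^{-cn\tilde\epsilon_n^2}, \tag{20}$$

$$\Pi(\mathcal F_n^c)\lesssim e^{-(c+4)n\tilde\epsilon_n^2}. \tag{21}$$

*Then $\Pi(\mathcal F_n^c\mid X_1,\dots,X_n)\to0$ in probability. If in addition $\tilde\epsilon_n\le\bar\epsilon_n\to0$ and*

$$\log N(\bar\epsilon_n,\mathcal F_n,d_H)\lesssim n\bar\epsilon_n^2, \tag{22}$$

*then the posterior converges in $d_H$ at the rate $\bar\epsilon_n$.*

We use Poisson's formula [16, Chapter VII, Corollary 2.6] in the following form. Let $F$ be continuous, with $|F(u)|+|\hat F(u)|\lesssim(1+|u|)^{-1-\theta}$ for some $\theta>0$. Then for all $s\in\mathbb R$ and $\eta>0$,

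$$\eta\sum_{u\in s+\eta\mathbb Z}F(u)=\int F+\sum_{l\in\mathbb Z\setminus\{0\}}\hat F(2\pi l/\eta)\,e^{-2\pi ils/\eta}. \tag{23}$$

## APPENDIX B: PROOF OF (19)

By symmetry take $\xi>0$. Then $\widehat{u^j\psi}(\xi)=C_p(I+(-1)^j\bar I)$, where $I=\int_0^\infty u^je^{-u^p+i\xi u}du$. Rotate the path to the ray $\arg u=\frac\pi4\min(1,1/p)$. This is allowed because $\operatorname{Re}u^p\ge|u|^p/\sqrt2$ and $|e^{i\xi u}|\le1$ in the sector swept out.

On the ray, $e^{-u^p}=1-u^p+O(|u|^{2p})$ and $|e^{i\xi u}|=e^{-c\xi|u|}$ for some $c>0$. The integral of $u^se^{i\xi u}$ along it is $\Gamma(s+1)(i/\xi)^{s+1}$. Hence

$$I=j!\,(i/\xi)^{j+1}-\Gamma(j+p+1)(i/\xi)^{j+p+1}+O(\xi^{-j-2p-1}).$$

The first term cancels in $I+(-1)^j\bar I$, which gives the upper bound in (19). For $j=0$ we obtain

$$\hat\psi(\xi)=2C_p\Gamma(p+1)\sin(\pi p/2)\,\xi^{-1-p}+O(\xi^{-1-2p}).$$

The leading coefficient is nonzero exactly when $p$ is not an even integer. □
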